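\documentclass[12pt]{report}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[chapter]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{exs}[thm]{Examples}
\newtheorem{remark}[thm]{Remark}

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}

\title{Inference by Simulation:\\ Invariant Rules for Finite Causal Models\\ and the Obstruction of Hidden Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The morphisms of a causal theory describe prediction only. We ask what must be added to them to express the other forms of inference. Working with finite stochastic models of a finite directed graph whose variables are either observed or hidden, we call an inference rule invariant if it commutes with the morphisms of models that fix the observed variables. A simulator is a procedure that runs the causal mechanisms as black boxes. It may read and set observed values, and may reuse hidden samples, but cannot inspect them.

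We prove that when no directed cycle consists of hidden variables, a rule is the pointwise limit of a sequence of simulators if and only if it is invariant and of Baire class one. On every graph, the continuous invariant rules are exactly the limits that are uniform on models of bounded size. The pointwise statement fails as soon as a hidden cycle has an observed descendant, as in a hidden Markov model. There we construct an explicit semialgebraic invariant rule and, for each $\gamma>0$, a model and an event to which the rule gives probability one while every simulator gives probability at most $\gamma$.
\end{abstract}

\tableofcontents

\chapter*{Introduction}
\addcontentsline{toc}{chapter}{Introduction}

A doctor who reads a diagnosis from a list of symptoms is reasoning against the direction of causation. The causal theories of Fong \cite{Fong} describe reasoning along it: their morphisms are string diagrams that copy values, discard them, and feed them to causal mechanisms. Fong names this restriction as a weakness, and asks for an extension covering other modes of inference. One may adjoin Bayesian inverses, but then the question returns, for something else may still be missing. To know that an extension is complete, we need a description of the modes of inference that mentions no syntax at all.

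The last chapter of \cite{Fong} supplies the means. It introduces morphisms between stochastic causal models, and shows that they are built from coarse grainings and embeddings. A morphism that leaves the observed variables alone merely changes the detail in which the hidden ones are described, and it is reasonable to ask that our conclusions survive such a change. We call a rule of inference \emph{invariant} if they do. Such a rule may consult the full probability tables of the model, and may process them in any way.

There is one evident source of invariant rules. We may run the mechanisms many times, at observed values of our choosing and at hidden samples already drawn, and use what we observe to decide which samples to report. We call such a procedure a \emph{simulator}. It never sees a probability table or a hidden value, and so it would seem far weaker than a general invariant rule.

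We show that, for finite models with no cycle of hidden variables, it is not. There the pointwise limits of sequences of simulators are exactly the invariant rules of Baire class one, a regularity condition that every such limit must satisfy. In this sense the only things missing from a causal theory are control of the observed values, choices that depend on them, and passage to the limit. We also show that the hypothesis is the right one: provided each hidden variable has an observed descendant, this characterisation holds \emph{if and only if} there is no hidden cycle.

\subsection*{Overview of the literature}

Three lines of work meet here. The first is categorical probability. Causal theories are now understood through free gs-monoidal and Markov categories \cite{Fritz,FL}, Bayesian inversion has been axiomatised in this setting \cite{CJ}, and natural transformations have been developed into an account of causal abstraction \cite{LT}. Particular operations on probability measures have been characterised by invariance, among them linear pooling, by McConway \cite{McC}, and products and relative products, by Bloch and Fritz \cite{BF}. That a program unable to inspect its data is invariant under changes of representation is the idea of Reynolds' abstraction theorem \cite{Rey}. We are concerned with the converse.

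The second is inference from black-box access to a model. The description of Bayesian conditioning by simulation and selection is found in Rubin \cite{Rub}, and has grown into a large subject \cite{CBL}. Larsen and Skou \cite{LS} showed that experiments which may copy a hidden state distinguish probabilistic transition systems up to bisimilarity, and Le Cam and Schwartz \cite{LCS} tied the existence of consistent estimators to a condition of Baire type. These two results are the closest to our positive theorems. They concern what can be \emph{learned} about a system. Our rules must also \emph{produce} hidden values with a prescribed joint law, including those features of the values that no experiment reveals.

The third is the theory of finite algebras and automata. An operation that commutes with all homomorphisms of finite algebras agrees on each of them with a term; this fact underlies Reiterman's theorem \cite{Rei}. Fijalkow \cite{Fij} has studied the limits of words acting on probabilistic automata. We shall find an invariant operation on such automata that is not a limit of words, nor of mixtures of words.

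\subsection*{Outline}

Chapter 1 defines rules and simulators and states the main result, Theorem \ref{th.main}. In Chapter 2 we show how invariance forces a rule to be stable under certain perturbations of a model, with bounds that do not depend on the size of the model. Chapter 3 uses this to build simulators. Chapter 4 constructs the counterexample for hidden feedback.

\subsection*{New contributions}

The contributions are Theorem \ref{th.main} and the operation on probabilistic automata of Theorem \ref{th.aut}. Three devices in the proofs are borrowed. The branching experiment of Section 3.1 resembles the sparse sampling of Kearns, Mansour, and Ng \cite{KMN}. The separation argument of Theorem \ref{th.baire} follows Odell and Rosenthal \cite{OR}. The race of Section 4.2 is a variant of the equality test of Freivalds \cite{Fre}, as used by Condon and Lipton \cite{CL} and explained by Rote \cite{Rote}.

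\chapter{Rules and Simulators}

In this chapter we describe inference in two ways, once by its symmetries and once by a means of carrying it out. We write $[n]=\{1,\dots,n\}$, and $\|p-q\|=\frac12\sum_y|p(y)-q(y)|$ for total variation distance.

\section{Models with observed variables}

Fix a finite directed graph $G$, with loops and cycles allowed. Its vertices form the set $V$ of \emph{variables}, and $\pa(v)$ is the set of parents of $v$, listed in a fixed order. Each variable is declared \emph{observed} or \emph{hidden}. Each observed variable comes with a fixed finite set of outcomes, containing at least two elements $0$ and $1$. A \emph{hidden cycle} is a directed cycle, possibly a loop, whose vertices are distinct and all hidden.

\begin{defn}[Model, morphism]
A \emph{model} $P$ consists of a finite set $Pv$ for each variable $v$, equal to the given set when $v$ is observed, together with a \emph{mechanism} for each $v$. This is a probability distribution $P[v](a)$ on $Pv$ for each $a\in\prod_{u\in\pa(v)}Pu$. A \emph{morphism} $h:P\to Q$ is a family of functions $h:Pv\to Qv$, equal to the identity for observed $v$, such that
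\[
h_*P[v](a)=Q[v](ha)\qquad\text{for all $v$ and $a$.}
\]
\end{defn}

Functions act on tuples coordinatewise, and $h_*$ denotes push-forward. Hidden outcome sets may be empty. When $G$ is acyclic these are the finite discrete models of the causal theory of $G$, and the morphisms are those monoidal natural transformations of \cite[Section 5.1]{Fong} that fix the observed variables. When $G$ has cycles, a mechanism may be applied again to its own consequences, as in a time-homogeneous dynamic Bayesian network. For instance, a hidden variable with a loop and one observed child gives the hidden Markov models.

\section{Inference rules}

Fix two words $w,w'$ in the variables, and write $Pw$ for the product of the sets $Pv$ over the letters of $w$. From now on each model $P$ comes with a chosen \emph{input} $x_P\in Pw$, and morphisms are required to preserve inputs.

\begin{defn}[Rule, invariance]
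A \emph{rule} $\alpha$ of type $w\to w'$ assigns to each model $P$ a probability distribution $\alpha(P)$ on $Pw'$. It is \emph{invariant} if $h_*\alpha(P)=\alpha(Q)$ for every morphism $h:P\to Q$.
\end{defn}

Letting the input vary, an invariant rule is just a natural family of stochastic maps $Pw\to Pw'$.

The models with given outcome sets and given input form a product of simplices, which we metrise by $\max_{v,a}\|P[v](a)-Q[v](a)\|$. Let $\Theta$ be the disjoint union of these spaces over all hidden outcome sets of the form $[k]$, $k\ge0$, and all inputs. The part $\Theta_n$ in which all hidden sets have at most $n$ elements is compact. Every model is isomorphic to one in $\Theta$.

We call a rule \emph{continuous} or \emph{semialgebraic} if it is so on each piece of $\Theta$. It is \emph{of Baire class one} if on $\Theta$ it is the pointwise limit of a sequence of continuous rules, which need not be invariant. A semialgebraic rule is of Baire class one. Indeed, preimages of open sets under it are $F_\sigma$, so by Lebesgue's criterion it is a pointwise limit of continuous vector-valued maps, and these may be projected onto the simplex.

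\begin{exs}
Suppose $G$ is acyclic. Each morphism of the causal theory defines an invariant rule. So does Bayesian inversion: given values of some observed variables, return the posterior on the hidden ones, or the prior if the evidence has probability zero. This rule is semialgebraic, but in general not continuous.

For a rule of another kind, let a hidden variable describe the constitution of a patient, and let it influence the observed variables of treatment and recovery. Return the prior on constitutions conditioned on the event that treatment raises the chance of recovery, or the prior itself if this event is null. This too is invariant and semialgebraic.

Returning the most probable hidden outcome is not invariant. The distribution $(0.3,0.3,0.4)$ has the coarse graining $(0.6,0.4)$, and the mode of the first is not sent to the mode of the second.
\end{exs}

\section{Simulators}

A \emph{token} is a name for an outcome of a hidden variable. Its holder knows which variable it belongs to, but not which outcome it names.

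\begin{defn}[Simulator]
A \emph{simulator} of type $w\to w'$ is a randomised procedure that interacts with a model $P$ as follows.
\begin{enumerate}[(i)]
\item It is told the observed coordinates of $x_P$, and is given a token for each hidden coordinate.
\item It makes a number of \emph{calls}, bounded in advance. In a call it chooses a variable $v$, a token for each hidden parent of $v$, and any outcome for each observed parent. A fresh sample is drawn from the mechanism of $v$ at these values. If $v$ is observed the simulator is told the result, and otherwise it receives a new token for it. Tokens may be reused.
\item It reports a token for each hidden letter of $w'$ and an outcome for each observed letter.
\end{enumerate}
Each choice is drawn from a distribution depending only on the earlier choices and on what the simulator has been told.
\end{defn}

We place no computability restriction on these distributions. A simulator $\pi$ defines a rule, with $\pi(P)$ the law of the reported element of $Pw'$. A string diagram in a causal theory is a simulator whose calls follow a fixed plan.

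\begin{lem}\label{lem.sound}
Simulators are invariant and continuous, and a finite mixture of simulators is a simulator.
\end{lem}
\begin{proof}
Given $h:P\to Q$, apply $h$ to the outcomes named by the tokens in a run on $P$. By induction on the number of calls, the result has the law of a run on $Q$. Since the number of calls is bounded, $\pi(P)$ is polynomial in the entries of the mechanisms. A mixture is realised by an initial random choice.
\end{proof}

We can now state the result to which the remaining chapters are devoted.

\begin{thm}\label{th.main}
Let $G$ be a finite directed graph with observed and hidden variables, and consider rules on its finite models.
\begin{enumerate}[(i)]
\item A rule is the limit of a sequence of simulators, uniformly on the models of each bounded size, if and only if it is invariant and continuous.
\item Suppose $G$ has no hidden cycle. Then a rule is the pointwise limit of a sequence of simulators if and only if it is invariant and of Baire class one.
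\item Suppose some hidden cycle has an observed descendant, or contains the target of an arrow not belonging to the cycle. Then there is an invariant semialgebraic rule $\alpha$, of a suitable type, with the following property. For every $\gamma\in(0,1)$ there are a model $P$, with at most twenty outcomes for each hidden variable, and an event $W$ such that
\[
\alpha(P)(W)=1,\qquad \pi(P)(W)\le\gamma\quad\text{for every simulator }\pi.
\]
\end{enumerate}
\end{thm}

\begin{cor}
Suppose every hidden variable has an observed descendant. Then all invariant rules of Baire class one, of all types, are pointwise limits of sequences of simulators if and only if $G$ has no hidden cycle.
\end{cor}

Note that cycles passing through an observed variable do no harm. The `only if' statements in (i) and (ii) follow at once from Lemma \ref{lem.sound}, as invariance is preserved by pointwise limits.

\chapter{The Stability of Invariant Rules}

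Our simulators will evaluate a rule on a large model assembled from samples. To analyse them we need estimates that do not deteriorate as this model grows, and continuity on each piece of $\Theta$ does not directly provide these. We shall extract them from invariance. In this chapter and the next, $\alpha$ is a fixed invariant rule of type $w\to w'$.

\section{Tags}

We probe a rule by attaching records to the hidden outcomes.

\begin{defn}[Tag system]
A \emph{tag system} $Y$ gives, for each hidden variable $v$, a finite set $Yv$ with a chosen \emph{initial tag}, and a stochastic map to $Yv$ from the product of the sets $Yu$ over the hidden parents $u$ of $v$. Morphisms of tag systems are defined as for models, and preserve initial tags.

For a model $Q$, the model $Q\ot Y$ has outcomes $Qv\times Yv$ at hidden $v$. Its hidden mechanisms draw the two components independently, as in $Q$ and in $Y$. Its observed mechanisms ignore the tags. Its input is $x_Q$ with initial tags attached.
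\end{defn}

With $Q$ fixed, the \emph{output tags} of $Y$ are the tags appearing in a sample from $\alpha(Q\ot Y)$. By invariance, a morphism $Y\to Y'$ carries the joint law of the output tags of $Y$ to that of $Y'$.

Two tag systems will be used throughout, both with initial tag $0$. For $D\ge1$, the \emph{depth} system $\Delta_D$ has tags $0,1,\dots,D,\infty$. A new tag is one more than the largest tag of a hidden parent, and is replaced by $\infty$ if this exceeds $D$. Here an empty maximum is $0$. For $\eps\in[0,1]$, the \emph{fault} system $Z_\eps$ has tags $0$ and $1$. A new tag is $1$ if some hidden parent has tag $1$, and otherwise is $1$ with probability $\eps$. Put
\begin{align*}
\tau_D(Q)&=\Pr(\text{some output tag of $\Delta_D$ is $\infty$}),\\
\zeta_\eps(Q)&=\Pr(\text{some output tag of $Z_\eps$ is $1$}).
\end{align*}
We say that $\alpha$ is \emph{tight} at $Q$ if $\inf_D\tau_D(Q)=0$.

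\begin{lem}\label{lem.tags}
For every model $Q$ and all $D,m\ge1$,
\[
\zeta_{1/m}(Q)\le\tau_D(Q)+\frac{|w'|\,(|V|+1)^D}{m}
\qquad\text{and}\qquad
\tau_D(Q)\le2\,\zeta_{1/(D+1)}(Q).
\]
Hence $\alpha$ is tight at $Q$ if and only if $\zeta_{1/m}(Q)\to0$ as $m\to\infty$.
\end{lem}
\begin{proof}
For the first inequality, take as tags the pairs $(d,S)$, where $d$ is a tag of $\Delta_D$ and $S\subseteq[m]$, subject to $|S|\le(|V|+1)^d$ when $d$ is finite. The initial tag is $(0,\varnothing)$. A mechanism updates $d$ as in $\Delta_D$, takes the union of the sets of its hidden parents, and adds a uniformly random element of $[m]$. This respects the bound on $|S|$.

Projection to $d$ is a morphism to $\Delta_D$, and for each $j\in[m]$ the indicator of $j\in S$ is a morphism to $Z_{1/m}$. So if $S^*$ is the union of the sets in the output tags, then $\Pr(j\in S^*)=\zeta_{1/m}(Q)$ for every $j$. Averaging over $j$ gives $\zeta_{1/m}(Q)=\mathbb E|S^*|/m$. Outside an event of probability $\tau_D(Q)$ we have $|S^*|\le|w'|(|V|+1)^D$, and the inequality follows.

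For the second, put $m=D+1$. Let $Y$ have as tags the words over $[m]$ of length at most $m$, with the empty word initial. A mechanism takes the first of the longest words among its hidden parents, or the empty word if there are none. It draws $r\in[m]$ uniformly, and appends $r$ unless the word already has length $m$. Taking lengths, with $m$ read as $\infty$, is a morphism $Y\to\Delta_D$.

Permuting the letters independently in each of the $m$ positions gives automorphisms of $Y$, and these act transitively on the words of length $m$. So, given that some output word has length $m$, the first such word is uniformly distributed. Some output word therefore contains the letter $1$ with probability at least
\[
\tau_D(Q)\bigl(1-(1-1/m)^m\bigr)\ge\tfrac12\tau_D(Q).
\]
Now enlarge the tags to pairs $(u,z)$, where $u$ is a word, $z\in\{0,1\}$, and $z=1$ whenever $u$ contains the letter $1$. Initially $z=0$. A mechanism treats words as before, and sets $z=1$ exactly when $r=1$ or some hidden parent has $z=1$. The two projections are morphisms to $Y$ and to $Z_{1/m}$. Thus the probability just estimated is at most $\zeta_{1/m}(Q)$.
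\end{proof}

\begin{prop}\label{pr.tight}
If $G$ has no hidden cycle, or if $\alpha$ is continuous, then $\alpha$ is tight at every model.
\end{prop}
\begin{proof}
In the first case, let $\ell(v)$ be the largest number of vertices on a path of hidden variables ending at $v$. For $D\ge|V|$ the sets $\{0,\dots,\ell(v)\}$ are closed under the mechanisms of $\Delta_D$. They form a tag system whose inclusion in $\Delta_D$ is a morphism, so $\tau_D(Q)=0$.

In the second case, the sets $\{0\}$ are likewise closed under the mechanisms of $Z_0$, so $\zeta_0(Q)=0$. As $Q\ot Z_\eps\to Q\ot Z_0$ when $\eps\to0$, continuity gives $\zeta_{1/m}(Q)\to0$, and Lemma \ref{lem.tags} applies.
\end{proof}

\section{Perturbing a model over a common image}

Write $\beta(Q)$ for the least nonzero probability occurring in the mechanisms of $Q$, or $1$ if there is none. The bound in the next proposition involves only $Q$, however large the other two models are.

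\begin{prop}\label{pr.stable}
Let $E$ and $E'$ be models with the same outcome sets and input, and let $g$ be a family of functions that is a morphism both $E\to Q$ and $E'\to Q$. Let $0<\eps<1$, and suppose $\|E[v](a)-E'[v](a)\|\le\eps\beta(Q)$ for all $v$ and $a$. Then
\[
\|\alpha(E)-\alpha(E')\|\le\zeta_\eps(Q).
\]
\end{prop}
\begin{proof}
We construct a model $C$ mapping to $E$, to $E'$, and to $Q\ot Z_\eps$. At hidden $v$ its outcomes are the triples $(e,e',z)\in Ev\times Ev\times\{0,1\}$ such that $ge=ge'$, and such that $e=e'$ if $z=0$. Its hidden inputs are the triples $(e,e,0)$, with $e$ the corresponding input of $E$.

A tuple of parent values in $C$ projects to tuples $a$ in $E$ and $a'$ in $E'$, with $ga=ga'$. For observed $v$ we use the distribution $Q[v](ga)$, which equals both $E[v](a)$ and $E'[v](a')$. For hidden $v$ we first draw $c$ from $Q[v](ga)$, and independently draw $z$ as in $Z_\eps$. Let $p$ and $p'$ be the distributions $E[v](a)$ and $E'[v](a')$ conditioned on $g^{-1}(c)$.

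If some parent has fault tag $1$, then $z=1$, and we draw $e$ from $p$ and $e'$ from $p'$ independently. Otherwise $a=a'$. Both mechanisms then give $g^{-1}(c)$ the same mass, which is at least $\beta(Q)$, so $\|p-p'\|\le\eps$. We may therefore write
\[
p=(1-\eps)r+\eps s,\qquad p'=(1-\eps)r+\eps s'
\]
for some distributions $r,s,s'$ on $g^{-1}(c)$. If $z=0$ we draw $e=e'$ from $r$. If $z=1$ we draw $e$ from $s$ and $e'$ from $s'$ independently.

In every case $e$ and $e'$ have laws $p$ and $p'$ given $c$. So the maps sending $(e,e',z)$ to $e$, to $e'$, and to $(ge,z)$ are morphisms to $E$, $E'$, and $Q\ot Z_\eps$. By invariance, $\alpha(C)$ yields a coupling of $\alpha(E)$ and $\alpha(E')$ whose two sides agree unless some output has $z=1$. This event has probability $\zeta_\eps(Q)$.
\end{proof}

\chapter{The Completeness of Simulation}

We now construct simulators. The plan is to run a large experiment, guess a model and hidden values that explain the results, arrange the tokens into a model accordingly, and apply $\alpha$ to this model. The guess may well be wrong, as hidden values are in general not identifiable. The main point of the chapter is that any guess consistent with the results will do.

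\section{The empirical model}

Fix $N\ge1$. We define the \emph{terms} of each variable, and their \emph{depths}, by recursion.
\begin{enumerate}[(i)]
\item The terms of an observed variable are its outcomes. They have depth $0$.
\item Each occurrence of a hidden variable $v$ in $w$ is an \emph{input term} of $v$, of depth $0$.
\item If $v$ is hidden, $a$ is a tuple consisting of a term of each parent of $v$, and $r\in[N]$, then $v(a,r)$ is a term of $v$. Its depth is one more than the depth of $a$.
\end{enumerate}
The depth of a tuple is the largest depth of an entry, or $0$ if it is empty. We call the $N$ terms $v(a,r)$ the \emph{children} of $(v,a)$.

Every letter of $w'$ has a term. For a hidden variable with no terms has a parent with no terms, so there is a model in which precisely these variables have empty outcome sets; and $Pw'$ is nonempty in this model, since it carries the distribution $\alpha(P)$. Thus at least one simulator of type $w\to w'$ exists. We fix one, and call it the \emph{default}.

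Given $L\ge1$, a \emph{site} is a pair $(v,a)$, where $v$ is any variable and $a$ is a tuple of terms for its parents of depth at most $L$. For fixed $L$ the number of sites is bounded by a polynomial in $N$. The \emph{experiment} of size $(L,N)$ makes $N$ calls at each site, in order of depth. It thereby obtains a token for each hidden term of depth at most $L+1$. Its \emph{data} are the observed inputs and the results of the calls to observed variables.

\begin{defn}[Consistent labelling]
Let $Q$ be a model whose observed inputs agree with the data. A \emph{labelling} $g$ in $Q$ sends each term of $v$ of depth at most $L+1$ to an element of $Qv$, fixing observed outcomes and sending input terms to the coordinates of $x_Q$.

At a site $(v,a)$, let $\hat g(v,a)$ be the empirical distribution of the labels of the children if $v$ is hidden, and of the $N$ results if $v$ is observed. We say $g$ is \emph{$\eta$-consistent} if at every site
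\[
\|\hat g(v,a)-Q[v](ga)\|\le\eta.
\]
\end{defn}

Whether a labelling is consistent depends only on the data, so a simulator can search for one.

When the experiment is run on $P$, the outcomes named by the tokens form the \emph{true labelling} $f$ in $P$. Given the earlier draws, the $N$ draws at $(v,a)$ are independent with law $P[v](fa)$. If all outcome sets have at most $s$ elements, Hoeffding's inequality and a union bound over sites and events give
\begin{equation}\label{eq.hoeff}
\Pr(f\text{ is not $\eta$-consistent})\le(\text{number of sites})\cdot2^s e^{-2N\eta^2}.
\end{equation}
For fixed $L$, $s$, and $\eta$ this tends to $0$ as $N\to\infty$.

\begin{defn}[Empirical model]
Let $1\le D\le L$, and let $g$ be an $\eta$-consistent labelling in $Q$, with $\eta<\beta(Q)$. The \emph{empirical model} $E=E(Q,g,D)$ has, at hidden $v$, the outcome set
\[
Ev=\{\text{terms of $v$ of depth at most $D$}\}\sqcup Qv.
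\]
We call the elements of the second summand \emph{spare}, give them depth $\infty$, and extend $g$ to them as the identity. The input consists of the input terms and the observed inputs. A tuple is \emph{inner} if its depth is less than $D$. The mechanisms are as follows.
\begin{enumerate}[(i)]
\item If $v$ is observed, $E[v](a)=Q[v](ga)$.
\item If $v$ is hidden and $a$ is inner, $E[v](a)$ draws $c$ from $Q[v](ga)$, and then chooses uniformly among the children of $(v,a)$ with label $c$.
\item If $v$ is hidden and $a$ is not inner, $E[v](a)$ is $Q[v](ga)$, placed on the spare outcomes.
\end{enumerate}
\end{defn}

In (ii) a child with label $c$ exists because $\eta<\beta(Q)$. Moreover, the distance from $E[v](a)$ to the uniform distribution on the children is $\|Q[v](ga)-\hat g(v,a)\|\le\eta$.

The pair consisting of $g$ and the depth is a morphism $E\to Q\ot\Delta_D$. Hence
\begin{equation}\label{eq.spare}
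\alpha(E)(\text{some coordinate is spare})=\tau_D(Q).
\end{equation}

\section{Comparing two explanations of the data}

\begin{lem}\label{lem.transfer}
For models $P,Q$ and an integer $m\ge2$ there exists $\eta=\eta(P,Q,m)$, with $0<\eta<\beta(Q)$, for which the following holds. Let $D\ge1$, and consider an experiment of size $(L,N)$ with
\[
L\ge D+\sum_{v\text{ hidden}}|Pv|\,|Qv|.
\]
Let $f$ and $g$ be labellings in $P$ and $Q$ respectively, both $\eta$-consistent with the same data. Then there is a coupling of $t\sim\alpha(E(Q,g,D))$ and $y\sim\alpha(P)$ such that
\[
\Pr(\text{$t$ consists of terms and } ft=y)\ge1-\tau_D(Q)-\zeta_{1/m}(Q).
\]
\end{lem}
\begin{proof}
Put $\theta=\beta(Q)/2m$. We choose $\eta\in(0,\theta]$ with the following property.
\begin{quote}
$(*)$ Let $v$ be a variable, $b$ and $c$ tuples of parent values in $P$ and $Q$, and $R\subseteq Pv\times Qv$. Any distribution on $R$ whose marginals are within $\eta$ of $P[v](b)$ and $Q[v](c)$ is within $\theta$ of a distribution on $R$ having exactly these marginals.
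\end{quote}
Such an $\eta$ exists. There are only finitely many choices of $(v,b,c,R)$, and for each of them a sequence of counterexamples with $\eta\to0$ would have a limit point with exactly the required marginals.

We first find a relation between $P$ and $Q$ on which their mechanisms can be coupled. Write $\varphi=(f,g)$, and let $R^dv$ be the set of pairs $\varphi t$, where $t$ is a term of $v$ of depth at most $d$. For observed $v$ this is the diagonal. These sets increase with $d$, so by the bound on $L$ there is some $d$ with $D\le d\le L$ and $R^dv=R^{d+1}v$ for all $v$. Put $Rv=R^dv$.

Each tuple in $\prod_{u\in\pa(v)}Ru$ is of the form $\varphi a$ for a site $(v,a)$ with $a$ of depth at most $d$. If $v$ is hidden, the empirical distribution of $\varphi$ on the children of such a site is supported on $Rv$, and has marginals $\hat f(v,a)$ and $\hat g(v,a)$. By $(*)$ it is within $\theta$ of a coupling of $P[v](fa)$ and $Q[v](ga)$ supported on $Rv$. If $v$ is observed, we apply $(*)$ to the empirical distribution of the results, placed on the diagonal, and find that $P[v](fa)=Q[v](ga)$.

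Next we build a model $F$ on which $f$ and $g$ are both exact morphisms. At hidden $v$ let
\[
Fv=\{\text{terms of $v$ of depth at most $D$}\}\sqcup Rv.
\]
Extend $\varphi$, and with it $f$ and $g$, by the identity on $Rv$. Inputs and inner tuples are as in $E=E(Q,g,D)$. For observed $v$, let $F[v](a)$ be the common value of $P[v](fa)$ and $Q[v](ga)$. For hidden $v$ and $a$ not inner, let $F[v](a)$ be any coupling of $P[v](fa)$ and $Q[v](ga)$ supported on the summand $Rv$; we have just seen that one exists.

For hidden $v$ and inner $a$, take such a coupling $\kappa$ within $\theta$ of the empirical distribution of $\varphi$ on the children of $(v,a)$. Start from the uniform distribution on these children. Scale it down on each fibre of $\varphi$ where it has more mass than $\kappa$ prescribes. On each fibre where it has less, place the missing mass on the element of the summand $Rv$ in that fibre. The result is our $F[v](a)$. It satisfies $\varphi_*F[v](a)=\kappa$, and is within $\theta$ of the uniform distribution on the children. By construction $f:F\to P$ and $g:F\to Q$ are morphisms.

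Finally we compare $F$ with $E$. Let $h:Fv\to Ev$ fix terms and send a pair in $Rv$ to the spare outcome given by its second coordinate. Let $E'$ agree with $E$, except that $E'[v](a)=h_*F[v](a)$ for hidden $v$ and inner $a$. Then $h:F\to E'$ and $g:E'\to Q$ are morphisms, and corresponding mechanisms of $E$ and $E'$ are within $\eta+\theta\le\beta(Q)/m$ of each other. Proposition \ref{pr.stable} gives $\|\alpha(E)-\alpha(E')\|\le\zeta_{1/m}(Q)$.

Draw $u\sim\alpha(F)$. By invariance $y=fu$ has law $\alpha(P)$ and $hu$ has law $\alpha(E')$. We may thus couple $t\sim\alpha(E)$ with $u$ so that $t=hu$ except with probability at most $\zeta_{1/m}(Q)$. By \eqref{eq.spare}, $t$ consists of terms except with probability $\tau_D(Q)$. When both events occur we have $t=u$, and so $ft=y$.
\end{proof}

\section{Approximation by simulators}

\begin{prop}\label{pr.compact}
Let $K\subseteq\Theta$ be compact. Suppose that the restriction of $\alpha$ to $K$ is continuous, and that $\alpha$ is tight at each point of $K$. Then for each $\delta>0$ there is a simulator $\pi$ with $\|\pi(P)-\alpha(P)\|\le3\delta$ for all $P\in K$.
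\end{prop}
\begin{proof}
We may assume $K$ is nonempty. Balls below are open, and are taken within the intersection of $K$ with a single piece of $\Theta$.

Fix $Q\in K$. By Lemma \ref{lem.tags} we can choose $D_Q\ge1$ and $m_Q\ge2$ with $\tau_{D_Q}(Q)+\zeta_{1/m_Q}(Q)\le\delta$. Around each $P'\in K$ take a ball of radius at most $\frac12\eta(P',Q,m_Q)$ on which $\alpha$ stays within $\delta$ of $\alpha(P')$. Finitely many of these cover $K$; call them the \emph{$Q$-balls}. Let $\eta_Q$ be the least of the numbers $\frac12\eta(P',Q,m_Q)$ over their centres $P'$.

Now choose a finite set $\mathcal Q\subseteq K$ such that the balls of radius $\frac12\eta_Q$ about the points $Q\in\mathcal Q$ cover $K$. Put $\eta_0=\frac12\min_{Q\in\mathcal Q}\eta_Q$. The models in $K$ have bounded size, so one value of $L$ satisfies the hypothesis of Lemma \ref{lem.transfer} for all $P'\in K$ and $Q\in\mathcal Q$, with $D=D_Q$. By \eqref{eq.hoeff} we can choose $N$ so that, on every model in $K$, the true labelling is $\eta_0$-consistent with probability at least $1-\delta$.

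The simulator $\pi$ runs the experiment of size $(L,N)$. It then searches, in a fixed order, for some $Q\in\mathcal Q$ and an $\eta_Q$-consistent labelling $g$ in $Q$. It draws $t$ from $\alpha(E(Q,g,D_Q))$, and reports the tokens and observed outcomes that $t$ names. If the search fails, or $t$ has a spare coordinate, it runs the default instead.

Let $P\in K$, and condition on a run of the experiment in which the true labelling $f$ is $\eta_0$-consistent. As $P$ is within $\frac12\eta_Q$ of some $Q\in\mathcal Q$, the labelling $f$ is itself $\eta_Q$-consistent in that $Q$, so the search succeeds. Let $(Q,g)$ now denote whichever pair it finds, and let $P'$ be the centre of a $Q$-ball containing $P$. Then $f$, viewed as a labelling in $P'$, and $g$ are both $\eta(P',Q,m_Q)$-consistent.

When $t$ consists of terms the reported value is $ft$. So by Lemma \ref{lem.transfer} the conditional law of the report is within $\delta$ of $\alpha(P')$, and hence within $2\delta$ of $\alpha(P)$. The remaining runs have probability at most $\delta$.
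\end{proof}

\begin{proof}[Proof of Theorem \ref{th.main}(i)]
A continuous invariant rule is tight everywhere by Proposition \ref{pr.tight}. Apply Proposition \ref{pr.compact} with $K=\Theta_n$ and $\delta=1/n$. Both the rule and the simulators are invariant under isomorphism, so convergence on $\Theta$ gives convergence on all models.
\end{proof}

For discontinuous rules we need one more step.

\begin{thm}\label{th.baire}
On any finite directed graph, an invariant rule of Baire class one that is tight at every model is the pointwise limit of a sequence of simulators.
\end{thm}
\begin{proof}
Let $\alpha_j$ be continuous rules converging to $\alpha$ pointwise on $\Theta$. Fix $n$, and work in the Banach space of continuous functions assigning to each $P\in\Theta_n$ a vector in $\mathbb R^{Pw'}$, with the supremum norm. Let $\mathcal S$ be the convex set of simulators, and $\mathcal A_n$ the convex hull of $\{\alpha_j: j\ge n\}$. We claim that these sets are at distance zero.

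If not, the Hahn--Banach and Riesz representation theorems give a finite vector-valued measure $\mu$ on $\Theta_n$ and a constant $c>0$ with $\int(\pi-\alpha_j)\cdot d\mu\ge c$ for all $\pi\in\mathcal S$ and $j\ge n$. By dominated convergence,
\[
\int(\pi-\alpha)\cdot d\mu\ge c\qquad\text{for all }\pi\in\mathcal S.
\]
But $\alpha$ is Borel. By Lusin's theorem it has a continuous restriction to a compact set $K\subseteq\Theta_n$ whose complement has $|\mu|$-measure as small as we please. Proposition \ref{pr.compact} provides simulators arbitrarily close to $\alpha$ uniformly on $K$. Since $\pi-\alpha$ is bounded independently of $\pi$, the integral can be made less than $c$. This contradiction proves the claim.

We can therefore choose a simulator $\pi_n$ that is within $1/n$, on $\Theta_n$, of a convex combination of the rules $\alpha_j$ with $j\ge n$. For $P\in\Theta_n$ we then have
\[
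\|\pi_n(P)-\alpha(P)\|\le\frac1n+\sup_{j\ge n}\|\alpha_j(P)-\alpha(P)\|,
\]
and for each fixed $P$ the right side tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.main}(ii)]
Combine Proposition \ref{pr.tight} with Theorem \ref{th.baire}.
\end{proof}

\begin{remark}
Every function on a finite set $K$ is continuous. So in the absence of hidden cycles, Proposition \ref{pr.compact} shows that \emph{every} invariant rule, measurable or not, can be approximated by simulators on any finite collection of models. With hidden feedback this will fail on a single model.
\end{remark}

\chapter{Hidden Feedback}

On a hidden cycle a rule need not be tight: it may, for instance, return the long-run average of a Markov chain. That particular rule is still a limit of simulators. To find one that is not, we observe that invariance is preserved by arbitrary linear combinations, whereas a simulator can form only convex ones. We shall make a linear correction to the powers of a matrix that is exponentially small and eventually leaves all entries nonnegative, and then use feedback to magnify its effect.

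\section{An invariant operation on probabilistic automata}

In this chapter stochastic matrices have rows summing to $1$. An \emph{automaton} is a nonempty finite set $S$ with two stochastic matrices $A,B$ indexed by $S$. A morphism $(S,A,B)\to(S',A',B')$ is a function $S\to S'$ whose $0$--$1$ matrix $H$ satisfies $AH=HA'$ and $BH=HB'$.

Let $\Pi$ be the spectral projection of $A$ associated with the set of all its eigenvalues of modulus exactly $\frac12$. This is a real matrix, and is zero if there are no such eigenvalues. Put
\[
T_n=A^n(I+n\Pi).
\]
The all-ones column vector is fixed by $A$ and so killed by $\Pi$. Hence the rows of $T_n$ sum to $1$.

Call a sequence indexed by $m$ \emph{regular} if it is eventually zero, or is asymptotic to $c\,m^k\rho^m$ for some $c,\rho>0$ and integer $k\ge0$. In the latter case we call $(c,k,\rho)$ its \emph{leading data}. Sums and products of regular sequences are regular. The next lemma rests on the known asymptotics of powers of a nonnegative matrix \cite{FS}; we include the short argument.

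\begin{lem}\label{lem.regular}
Let $d=|S|!$. Each entry of $T_{dm}$ is a regular sequence in $m$. In particular, $T_{dm}$ is stochastic for all large $m$.
\end{lem}
\begin{proof}
Put $C=A^d$. The period of each communicating class of $A$ divides $d$, so the diagonal block of $C$ on each communicating class of $C$ is either primitive or the $1\times1$ zero matrix.

Fix $i,j\in S$, and sort the paths of $C$ from $i$ to $j$ by the states at which they enter and leave each class. This writes $\sum_mC^m(i,j)z^m$ as a finite sum of products. Each factor is either a positive multiple of $z$, or an entry of $(I-zC_0)^{-1}$ for a diagonal block $C_0$. For a zero block that entry is $1$. For a primitive block with spectral radius $\rho_0$, the Perron--Frobenius theorem shows that its only pole in $|z|\le1/\rho_0$ is at $1/\rho_0$, and that it is positive on $(0,1/\rho_0)$ and tends to $+\infty$ at $1/\rho_0$.

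If no primitive block occurs, then $C^m(i,j)$ is eventually zero. Otherwise let $\rho$ be the largest spectral radius that occurs. By positivity the sum has a pole at $1/\rho$, and it has no other in $|z|\le1/\rho$. So for large $m$,
\begin{equation}\label{eq.expansion}
C^m(i,j)=p_\rho(m)\rho^m+\sum_{0<|\lambda|<\rho}p_\lambda(m)\lambda^m
\end{equation}
for polynomials $p_\lambda$, with $p_\rho\ne0$. The leading coefficient of $p_\rho$ is positive, since $C^m(i,j)\ge0$.

Let $\Pi_\lambda$ be the spectral projection of $C$ at $\lambda$. Expansions in polynomials times exponentials are unique, so for $\lambda\neq0$ the term $p_\lambda(m)\lambda^m$ is $(C^m\Pi_\lambda)(i,j)$, and this entry vanishes when $\lambda$ does not occur. Now $\Pi$ is the sum of the $\Pi_\lambda$ with $|\lambda|=2^{-d}$. Thus $T_{dm}(i,j)$ is obtained from \eqref{eq.expansion} by multiplying the terms with $|\lambda|=2^{-d}$ by $1+dm$. The term in $\rho^m$ remains dominant, with positive leading coefficient. If $C^m(i,j)$ is eventually zero, then all the terms vanish, and $T_{dm}(i,j)$ is eventually zero too.
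\end{proof}

\begin{prop}\label{pr.U}
For every automaton the limit
\[
U(A,B)=\lim_{\substack{n=k!\\ k\to\infty}}\bigl(I+4^n(I-T_nB)\bigr)^{-1}
\]
exists and is a stochastic matrix. For fixed $S$ it is a semialgebraic function of $(A,B)$. For every morphism of automata, $U(A,B)H=HU(A',B')$.
\end{prop}
\begin{proof}
Take $n=dm$ with $m$ large, so that $T_nB$ is stochastic. The matrix
\begin{equation}\label{eq.geom}
\bigl(I+4^n(I-T_nB)\bigr)^{-1}=\frac1{1+4^n}\sum_{l\ge0}\Bigl(\frac{4^n}{1+4^n}\Bigr)^l(T_nB)^l
\end{equation}
is then stochastic too.

We use the matrix-forest theorem \cite{CA}, which states the following. Give each pair $(i,j)$ of distinct states a nonnegative weight, and let $\mathcal L$ be the matrix with zero row sums whose off-diagonal entries are the negatives of these weights. Then $(I+\mathcal L)^{-1}(i,j)=\Phi_{ij}/\Phi$. Here $\Phi$ is the sum, over all rooted spanning forests with edges directed towards the roots, of the product of the edge weights, and $\Phi_{ij}$ is the same sum restricted to the forests in which $i$ lies in the tree with root $j$.

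Apply this to $\mathcal L=4^n(I-T_nB)$. By Lemma \ref{lem.regular} the weights are regular in $m$, and hence so are $\Phi_{ij}$ and $\Phi$. As $0\le\Phi_{ij}\le\Phi$ and $\Phi\ge1$, their ratio converges. Its limit is the ratio of the constants $c$ if the two sequences have the same $k$ and $\rho$, and is $0$ otherwise. All large factorials are multiples of $d$, so $U(A,B)$ exists and is stochastic.

For fixed $S$ there are finitely many possible shapes for the Jordan form of $A^d$. The coefficients in \eqref{eq.expansion}, and so the eventual vanishing or the leading data of each entry of $T_{dm}$, are thus definable from $A$ in the first-order language of the real field, with $k\le|S|$. The limit is obtained from these data and $B$ by finitely many arithmetic operations and comparisons. It is semialgebraic by the Tarski--Seidenberg theorem.

Lastly, a spectral projection of $A\oplus A'$ is a polynomial in $A\oplus A'$. So $\Pi$ and $\Pi'$ are the values of one polynomial at $A$ and $A'$, and $AH=HA'$ implies $T_nH=HT_n'$. Then $H$ intertwines the matrices \eqref{eq.geom} of the two automata for all large factorials $n$, and hence their limits.
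\end{proof}

\section{A race that no word can win}

\begin{thm}\label{th.aut}
For each $\gamma\in(0,1)$ there is an automaton with ten states, among them $s_0$ and $\win$, such that $U(A,B)(s_0,\win)=1$, while $M(s_0,\win)\le\gamma$ for every finite product $M$ of copies of $A$ and $B$.
\end{thm}

Thus, in contrast to the case of finite algebras, an operation commuting with all morphisms of probabilistic automata may lie far from the closed convex hull of the words.

\begin{proof}
The states are $\win$, $\lose$, two idle states $e_1,e_2$, and six running states $(r,i)$, with \emph{runner} $r\in\{0,1,2\}$ and \emph{leg} $i\in\{1,2\}$. We start at $s_0=e_2$.

Under $A$, the state $(r,i)$ stays put with probability $\lambda_{ri}$ and otherwise moves to $e_i$, where
\[
(\lambda_{01},\lambda_{02})=(\tfrac12,\tfrac12),\qquad
(\lambda_{11},\lambda_{12})=(\tfrac14,1),\qquad
(\lambda_{21},\lambda_{22})=(1,\tfrac14).
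\]
The other four states are fixed by $A$. Under $B$, the states $\win$ and $\lose$ are fixed, and
\[
(r,1)\mapsto(r,2),\qquad e_1\mapsto e_2,\qquad(0,2)\mapsto\win,\qquad(1,2),(2,2)\mapsto\lose.
\]
From $e_2$ the matrix $B$ starts a new runner, moving to $(0,1)$ with probability $\gamma$, and to each of $(1,1)$ and $(2,1)$ with probability $\frac12(1-\gamma)$.

After its first $B$, a word divides into \emph{rounds} $A^pBA^qB$, followed by an incomplete round in which neither $\win$ nor $\lose$ is entered. If the race is still undecided at the start of a round, that round begins with a new runner. It is then won with probability $\gamma2^{-p-q}$, and lost with probability
\[
\tfrac12(1-\gamma)(4^{-p}+4^{-q})\ge(1-\gamma)2^{-p-q}.
\]
Summing over rounds gives $(1-\gamma)M(s_0,\win)\le\gamma M(s_0,\lose)$. As these two entries of $M$ sum to at most $1$, we get $M(s_0,\win)\le\gamma$.

We now compute $U$. Write $\delta_s$ for the row vector concentrated at $s$. Then $\delta_{(r,i)}-\delta_{e_i}$ is a left eigenvector of $A$ with eigenvalue $\lambda_{ri}$, and $\delta_s$ is one with eigenvalue $1$ for each of the other four states. So $T_n$ has the same form as $A$, with the probabilities $\frac12,\frac14,1$ replaced by $(1+n)2^{-n},4^{-n},1$.

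Run the Markov chain $T_nB$ from $s_0$. After the first step, each pair of steps is a round, won with probability $a_n=\gamma(1+n)^24^{-n}$ and lost with probability $(1-\gamma)4^{-n}$. The race is therefore eventually lost with probability at most $4^{-n}/a_n$, and it is decided after at most $1+2/a_n$ steps on average. By \eqref{eq.geom}, the matrix whose limit is $U$ describes this chain when it is stopped before each step, independently, with probability $1/(1+4^n)$. Its $(s_0,\win)$ entry is thus at least
\[
1-\frac{4^{-n}}{a_n}-4^{-n}\Bigl(1+\frac2{a_n}\Bigr)=1-4^{-n}-\frac3{\gamma(1+n)^2},
\]
which tends to $1$.
\end{proof}

\section{Application: invariant rules beyond simulation}

It remains to find an automaton inside a model with a hidden cycle. We write $(S_\gamma,A_\gamma,B_\gamma)$ for the automaton of Theorem \ref{th.aut}.

\begin{proof}[Proof of Theorem \ref{th.main}(iii)]
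Suppose first that a hidden cycle has an observed descendant. Take a shortest path from the cycle to an observed variable, say from $v$ to $o$. Its interior vertices are hidden and lie off the cycle. Let $w$ list every variable once, and let $w'=v$.

In a model $P$, compose the mechanisms once round the cycle, holding all their other arguments at the input values. This gives a stochastic matrix $K$ on $Pv$. Composing along the path in the same way gives a stochastic map $\Lambda:Pv\to Po$. Let $x\in Pv$ be the input at $v$, and let $S$ be the set of states reachable from $x$ in zero or more steps of $K$. For $b\in\{0,1\}$, let $S_b$ be the set of states of $S$ at which $\Lambda$ gives $b$ with certainty.

Call $P$ \emph{fair} if $S=S_0\cup S_1$ and $K(s,S_0)=\frac12$ for all $s\in S$. A fair model defines an automaton on $S$ by
\[
A(s,s')=2K(s,s')\mathbf 1_{S_0}(s'),\qquad B(s,s')=2K(s,s')\mathbf 1_{S_1}(s').
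\]
Let $\alpha(P)$ be the row of $U(A,B)$ at $x$ if $P$ is fair, and the point mass at $x$ otherwise. This rule is semialgebraic by Proposition \ref{pr.U}.

A morphism $h:P\to P'$ intertwines $K$ with $K'$, and satisfies $\Lambda(s)=\Lambda'(hs)$. So it maps $S$ onto $S'$, and $S_b=S\cap h^{-1}(S_b')$. Hence $P$ is fair if and only if $P'$ is, and in that case $h$ restricts to a morphism of automata. By Proposition \ref{pr.U}, $\alpha$ is invariant.

Now define a model $P$ in which the hidden variables on the cycle and the path have outcomes $\{0,1\}\times S_\gamma$ and input $(1,s_0)$. The mechanism of $v$ reads the automaton state of its predecessor on the cycle, draws a fair bit, moves the state by $A_\gamma$ if the bit is $0$ and by $B_\gamma$ if it is $1$, and returns the bit and the new state. The other hidden variables on the cycle and the path copy their predecessors, and $o$ returns the bit of its predecessor. All remaining hidden variables have one outcome, and all remaining mechanisms are constant. Let $W=\{0,1\}\times\{\win\}$. This model is fair, and forgetting the bit is a morphism from its automaton to $S_\gamma$. Thus $\alpha(P)(W)=1$.

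Consider any simulator run on $P$. Each new bit is fair whatever the automaton state, and what the simulator is told depends only on the bits. We may therefore generate a run by first drawing all the bits and all the choices of the simulator, and only afterwards drawing the automaton states. Given the first stage, the state of the reported token arises from $s_0$ by a fixed sequence of applications of $A_\gamma$ and $B_\gamma$. By Theorem \ref{th.aut} it is $\win$ with probability at most $\gamma$. This settles the first case.

Suppose instead that $v$ lies on a hidden cycle, and $u\to v$ is an arrow not belonging to it. Let $w$ list every variable once and then $u$ a second time, and let $w'=v$. Composing round the cycle as before, with the arrow $u\to v$ reading the first or the second input for $u$, gives two stochastic matrices $A$ and $B$ on $Pv$. Let $\alpha(P)$ be the row of $U(A,B)$ at the first input for $v$. This rule is invariant and semialgebraic by Proposition \ref{pr.U}.

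For the model, give the variables on the cycle the outcomes $\{0,1\}\times S_\gamma$. Give $u$ the outcomes $\{0,1\}$ if it is hidden and off the cycle, and give the other hidden variables one outcome. Each outcome of $u$ then has a bit, where for observed $u$ we count every outcome other than $0$ as $1$. The mechanism of $v$ moves the state of its predecessor by $A_\gamma$ or $B_\gamma$ according to the bit of $u$, and the other variables on the cycle copy the state. All mechanisms on the cycle return the bit $0$, and all other mechanisms are constant. The input states are $s_0$, and the two inputs for $u$ have bits $0$ and $1$.

With $W$ as before, forgetting the bit again shows that $\alpha(P)(W)=1$. The choices of a simulator are independent of the random moves of the automaton, and determine all the bits. So once more the reported state arises from a mixture of words, and lies in $W$ with probability at most $\gamma$.
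\end{proof}

\begin{remark}
The bound $\gamma$ holds for simulators designed with full knowledge of $P$. The same proof also covers procedures that make an unbounded number of calls, provided they halt almost surely.
\end{remark}

\chapter*{Further Directions}
\addcontentsline{toc}{chapter}{Further Directions}

Theorem \ref{th.main} leaves the pointwise question open for one family of graphs: those that have hidden cycles, none of which has an observed descendant or receives an arrow other than its own. Such a cycle is a Markov chain that can be neither watched nor steered. We expect the conclusion of part (ii) to hold there, but have not proved it.

Where hidden feedback does obstruct simulation, one would like an intrinsic description of the pointwise limits of simulators. For invariant rules of Baire class one, tightness is sufficient by Theorem \ref{th.baire}, but the long-run average of a Markov chain shows that it is not necessary. The proof of Theorem \ref{th.aut} suggests that the missing conditions are inequalities, of which that between the arithmetic and geometric means is the first.

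All our models are finite, while those of \cite{Fong} may have countably generated outcome spaces. Lemma \ref{lem.transfer} uses finiteness in an essential way, and extending it would need a new argument. Finally, our simulators come with no useful bound on the number of calls. It would be valuable to know which invariant rules can be simulated efficiently, and whether this too can be read from the way they behave under morphisms of models.

\end{document}
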